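# Re-entrant Phase Transitions of Beliefs over Signed Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a gossip model of beliefs in which friends attract each other with strength $\alpha\in(0,1)$ and enemies repel each other with strength $\beta\ge0$. The graph of friendships is connected, and at least one link is hostile. For $\alpha\ne1/2$, Shi, Proutiere, Johansson, Baras and Johansson proved almost sure convergence for small $\beta$ and almost sure divergence for large $\beta$. They left open whether a single threshold separates the two. We show that in general it does not: for every $\alpha$ and $N$, there is a network, with suitable interaction probabilities, on which convergence is lost and regained at least $N$ times as $\beta$ grows. We also settle the excluded case $\alpha=1/2$. Either the positive links can average all beliefs in finite time, or divergence holds, from almost all initial beliefs, for every $\beta$ outside a set of finite Lebesgue measure. This confirms a robustness conjecture of the same authors. The exceptional set is needed: on a complete graph with twelve nodes and one negative link, it contains an open dense set. Finally, on each fixed network the gap between the thresholds is $O(\alpha^{4/3})$ as $\alpha\to0$, while both thresholds are of order $\alpha$.

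## 1 Introduction

### 1.1 Motivation

When friends move their opinions together and enemies move theirs apart, stronger hostility might be expected to make agreement harder. For expected beliefs this is true, and one critical repulsion strength separates convergence from divergence. A society, however, follows a single sample path of interactions. This paper asks whether sample paths also have a critical repulsion strength.

### 1.2 Related Work

The model is that of Shi et al. (2016a). It adds repulsive links to the pairwise gossip form (Boyd et al. 2006) of the rule of DeGroot (1974). The Phase Transition theorem of Shi et al. (2016a, Theorem 3) assumes a connected positive graph and $\alpha\in(0,1)\setminus\{1/2\}$. It provides $0<\beta^\natural\le\beta^\sharp$ such that beliefs converge almost surely for $\beta<\beta^\natural$, and diverge almost surely from almost all initial values for $\beta>\beta^\sharp$. The authors leave open whether the two thresholds can be made equal. They also show that finite-time averaging along positive links gives convergence for every $\beta$, and they conjecture that this condition is necessary.

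A one-sided update rule is treated in Shi et al. (2013), and finite-time averaging in Shi et al. (2016b). The survey of Shi, Altafini and Baras (2019, Theorem 7) again states divergence for large $\beta$ and $\alpha\neq1/2$. We know of no earlier resolution of either question.

Related phenomena are known for other random linear systems. Lawley, Mattingly and Reed (2014) construct switched differential equations with arbitrarily many stability transitions in the switching rate. Benaïm et al. (2014) compare fast switching with the averaged system. Stabilization by noise is classical; see Arnold, Crauel and Wihstutz (1983). Duarte et al. (2025) study vanishing products and the resulting irregularity of Lyapunov exponents for singular $2\times2$ matrices. Our use of subharmonicity and of logarithmic averages over a parameter follows ideas of Herman (1983) and Craig and Simon (1983).

### 1.3 Contribution

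Throughout, the positive graph is connected, there is a negative link, and $\alpha\in(0,1)$.

- **Re-entrance.** For every $\alpha$, suitable networks alternate between divergence and convergence any prescribed number of times. The best possible ratio $\beta^\sharp/\beta^\natural$ is therefore unbounded over networks (Theorem 1).
- **The case $\alpha=1/2$.** Without finite-time averaging, divergence holds outside a set of $\beta$ of finite measure. This proves the robustness conjecture (Theorem 2). The exceptional set can be dense (Theorem 3).
- **Closing the gap.** On a fixed network, both optimal thresholds are within $O(\alpha^{4/3})$ of the threshold for convergence in expectation as $\alpha\to0$ (Theorem 4). They coincide on rings with one negative link when $\alpha\le1/2$ (Proposition 2).

### 1.4 Paper Organization

Section 2 defines the model and its growth rate. Section 3 treats re-entrance, Section 4 the case $\alpha=1/2$, and Section 5 the cases in which the gap closes. Section 6 concludes. The proofs are in the Appendix.

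### Notation and Terminology

The transpose of $A$ is $A'$, its operator norm is $\|A\|$, its Frobenius norm is $\|A\|_F$, and its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$. The Euclidean norm is $|\cdot|$. We write $H=\mathbf 1^\perp\subset\mathbb R^n$. For a link $e=\{i,j\}$, the vector $b_e$ has entries $1$ and $-1$ at $i$ and $j$, in a fixed order, and zeros elsewhere. The letters $c,C$ denote positive constants that may change from line to line. We set $\log0=-\infty$.

## 2 Belief Dynamics and Their Growth Rate

### 2.1 Positive and Negative Interactions

A *network* consists of a graph on $n\ge3$ nodes, a partition of its links into $\mathsf E_{\rm pst}$ and $\mathsf E_{\rm neg}$, and a probability distribution $\mu$ that gives positive mass to every link.

**Assumption 1.** The graph $\mathsf G_{\rm pst}$ of positive links is connected, $\mathsf E_{\rm neg}\neq\emptyset$, and $\alpha\in(0,1)$.

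This assumption holds throughout. Links are selected independently with law $\mu$. The beliefs evolve by $x(k+1)=W(k)x(k)$, where $W(k)=W_e$ if $e$ is selected at time $k$, and

$$
W_e=I-\alpha b_eb_e'\quad(e\in\mathsf E_{\rm pst}),\qquad W_e=I+\beta b_eb_e'\quad(e\in\mathsf E_{\rm neg}).
$$

In Shi et al. (2016a), a uniformly chosen node $i$ picks $j$ with probability $p_{ij}$. Every $\mu$ arises in this way, up to idle steps that only rescale time: take $p_{ij}=\mu(\{i,j\})$ and put the remaining mass on $p_{ii}$.

The matrices $W_e$ are symmetric and fix $\mathbf 1$. Unless stated otherwise, we regard them as operators on $H$. A *word* is a finite, possibly empty, product of them. It is *positive* if it uses only positive links. Transposes of positive words are positive words. For a positive link,

$$
|W_ex|^2=|x|^2-2\alpha(1-\alpha)(b_e'x)^2, \tag{1}
$$

so positive words are contractions.

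Let $\Phi_k=W(k-1)\cdots W(0)$ and $\mathfrak X(k)=\max_{i,j}|x_i(k)-x_j(k)|$. If $y$ is the projection of $x(0)$ on $H$, then $n^{-1/2}|\Phi_ky|\le\mathfrak X(k)\le2|\Phi_ky|$.

### 2.2 Convergence and Divergence

**Definition 1.** Let $\mathcal C_\alpha$ be the set of $\beta\ge0$ for which, almost surely, $\mathfrak X(k)\to0$ for all initial values. Let $\mathcal D_\alpha$ be the set of $\beta\ge0$ for which, for almost all initial values, $\mathfrak X(k)\to\infty$ almost surely. Put

$$
\underline\beta(\alpha)=\inf\{\beta\ge0:\beta\notin\mathcal C_\alpha\},\qquad \overline\beta(\alpha)=\sup\{\beta\ge0:\beta\notin\mathcal D_\alpha\}.
$$

These two numbers are the best possible values of $\beta^\natural$ and $\beta^\sharp$.

The top Lyapunov exponent is

$$
\gamma(\alpha,\beta)=\lim_{k\to\infty}\frac1k\mathbb E\log\|\Phi_k\|\in[-\infty,\infty). \tag{2}
$$

It is also the almost sure limit of $k^{-1}\log\|\Phi_k\|$ (Furstenberg and Kesten 1960). Formula (2) makes sense for complex parameters, and the sequence is nonincreasing along powers of two. Hence $\gamma$ is upper semicontinuous, and in each parameter it is subharmonic or identically $-\infty$.

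The next statement is a routine consequence of the classical theory of random matrix products.

**Proposition 1.** Let $\beta\ge0$ and $p=\mu(\mathsf E_{\rm neg})$.

(i) $\beta\in\mathcal C_\alpha$ if and only if $\gamma<0$. This holds in particular for all small $\beta$.

(ii) If $\gamma>0$, then for almost all initial values $k^{-1}\log\mathfrak X(k)\to\gamma$ almost surely, so $\beta\in\mathcal D_\alpha$.

(iii) If $\alpha\ne1/2$, then $\beta\in\mathcal D_\alpha$ if and only if $\gamma>0$. Moreover,

$$
(n-1)\gamma\ge(1-p)\log|1-2\alpha|+p\log(1+2\beta). \tag{3}
$$

## 3 Re-entrant Phase Transition

**Definition 2.** A network has *$N$ re-entries at $\alpha$* if there are $\beta_1,\dots,\beta_{2N}>0$ with $\beta_{i+1}\ge2\beta_i$ and

$$
\gamma(\alpha,\beta_{2j-1})>0>\gamma(\alpha,\beta_{2j}),\qquad j=1,\dots,N.
$$

Beliefs then diverge exponentially at $\beta_1,\beta_3,\dots$ and converge exponentially at $\beta_2,\beta_4,\dots$.

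**Theorem 1.** (*Re-entrance*) For every $\alpha\in(0,1)$ and $N\ge1$, there is a network with $N$ re-entries at $\alpha$. For this network, $\overline\beta(\alpha)\ge2^{2N-1}\underline\beta(\alpha)$.

For $\alpha\neq1/2$, the construction has two large communities whose disagreement fades slowly. Two small hostile groups are attached to both communities in the same way. A quarrel between the groups multiplies the disagreement between the communities by approximately $1+sX$, where $s$ is proportional to $\beta$ and $X$ is a symmetric random variable.

The quantity $\mathbb E\log|1+sX|$ is negative for small $s>0$ and positive for large $s$. Moderate hostility therefore helps agreement. Hostile pairs of different sizes act at different scales of $\beta$, and together they produce the alternation.

These networks are large and their interaction probabilities are far from uniform. Theorem 3(ii) gives re-entrance on one small network, with arbitrary probabilities, for suitable $\alpha$ near $1/2$.

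## 4 Robustness to Negative Links: the Case $\alpha=1/2$

**Definition 3.** The positive graph admits *finite-time averaging* if, for $\alpha=1/2$, some positive word vanishes on $H$. Equivalently, this word equals $\mathbf 1\mathbf 1'/n$ on $\mathbb R^n$.

Such a word is eventually selected, so finite-time averaging gives $\mathcal C_{1/2}=[0,\infty)$, as observed by Shi et al. (2016a). The converse holds in a strong form.

**Theorem 2.** (*Robustness Dichotomy*) Suppose that $\mathsf G_{\rm pst}$ does not admit finite-time averaging. Then for every $t\ge0$ the set $\{\beta\ge0:\gamma(1/2,\beta)\le t\}$ has finite Lebesgue measure. In particular, $[0,\infty)\setminus\mathcal D_{1/2}$ has finite measure.

Together with (3), this proves the robustness conjecture: *$\mathcal C_\alpha=[0,\infty)$ if and only if $\alpha=1/2$ and $\mathsf G_{\rm pst}$ admits finite-time averaging.*

One cannot replace "outside a set of finite measure" by "for all large $\beta$".

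**Theorem 3.** (*Intermingled Phases*) Consider the complete graph on twelve nodes with exactly one negative link and any $\mu$ of full support.

(i) The set $\mathcal C_{1/2}$ is open and dense in $[0,\infty)$, while the complement of $\mathcal D_{1/2}$ has finite measure. For a dense set of $\beta$, agreement is reached almost surely in finite time. The network has $N$ re-entries at $1/2$ for every $N$.

(ii) For every $N$, there are $\alpha<1/2$ arbitrarily close to $1/2$ at which the network has $N$ re-entries.

## 5 When the Gap Closes

Define the Laplacians $L_{\rm pst}=\sum_{e\in\mathsf E_{\rm pst}}\mu(e)b_eb_e'$ and $L_{\rm neg}=\sum_{e\in\mathsf E_{\rm neg}}\mu(e)b_eb_e'$, and put

$$
s_\star=\min\{x'L_{\rm pst}x:\ x\in H,\ x'L_{\rm neg}x=1\}>0.
$$

Since $\mathbb EW(k)=I-\alpha L_{\rm pst}+\beta L_{\rm neg}$, the threshold for convergence in expectation is $s_\star\alpha$ when $\alpha\le1/2$.

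**Theorem 4.** (*Weak Attraction*) For every network there are $C,\alpha_0>0$ such that, for $0<\alpha<\alpha_0$,

$$
s_\star\alpha-C\alpha^2\le\underline\beta(\alpha)\le\overline\beta(\alpha)\le s_\star\alpha+\alpha^{4/3}.
$$

Thus $\overline\beta/\underline\beta\to1$ as $\alpha\to0$ on each network. By Theorem 1, this convergence is not uniform over networks.

**Proposition 2.** (*Rings*) On a ring with exactly one negative link, $0<\underline\beta(\alpha)=\overline\beta(\alpha)<\infty$ for every $\alpha\in(0,1/2]$.

## 6 Conclusions

The almost sure phase transition is in general not governed by a single threshold, whatever the attraction strength. Under Assumption 1, only finite-time averaging protects a network against every repulsion strength.

Two questions remain open. We do not know whether a fixed network can have infinitely many re-entries at some $\alpha\ne1/2$. We also do not know whether, on every fixed network, the gap is exactly zero for all small $\alpha$.

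## Appendix: Proofs of Statements

### A. Two Technical Lemmas

The first lemma plays the role of the Triangle Lemma of Shi et al. (2016a).

**Lemma 1.** Let $l\ge\operatorname{diam}(\mathsf G_{\rm pst})+2$. For all unit vectors $x,v\in H$, there is a positive word $S$ of length at most $l$ with $|v'Sx|\ge(\alpha/2)^ln^{-3}$.

*Proof.* A unit vector in $H$ has two entries that differ by at least $n^{-1/2}$. By connectivity, there are positive links $e,f$ with $|b_e'x|\ge n^{-3/2}$ and $|b_f'v|\ge n^{-3/2}$. Choose positive links $e=e_1,\dots,e_t=f$, with $t\le l$, such that consecutive links share exactly one node. Then

$$
(I-W_{e_t})\cdots(I-W_{e_1})=\pm\alpha^tb_fb_e'.
$$

The left side expands into $2^t$ positive words with signs. One of them satisfies the bound. $\square$

The second lemma bounds the exponent from below when long products are usually close to a projection.

**Lemma 2.** Fix integers $l,K,r\ge1$. Consider a sequence of systems, each consisting of i.i.d. invertible matrices $W(k)$ with finitely many values, acting on a Euclidean space whose dimension may vary. Let $\Phi_k$ be their products and $\gamma$ their top exponent. Suppose that each system has an orthogonal projection $\Gamma$ of rank $r$, an integer $T\ge l$, and numbers $\lambda,\delta,\eta,\theta,\rho,h>0$ such that:

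(a) $\mathbb P(\|\lambda^{-k}\Phi_k-\Gamma\|>\delta)\le\eta$ for $T\le k\le2T$;

(b) for all unit $x,v$, there is $0\le k\le l$ with $\mathbb P(|v'\Phi_kx|\ge\theta|\Phi_kx|)\ge\rho$;

(c) $|W(0)x|\ge\lambda e^{-h}|x|$ for all $x$.

If $\delta\to0$, $\delta^K/\theta\to0$ and $(1+hT)\eta/\rho\to0$ along the sequence, then $\liminf T(\gamma-\log\lambda)\ge0$.

*Proof.* Rescale so that $\lambda=1$. Let $A=A_1A_0$, where $A_0$ is a product of a number of factors chosen uniformly from $\{0,\dots,l\}$, and $A_1$ is an independent product of $KT$ factors. Put $\delta_1=(1+\delta)^K-1$. Splitting $A$ into $K$ pieces and using (a) gives

$$
\mathbb P(\|A-\Gamma\|>\delta_1)\le K\eta. \tag{4}
$$

Similarly, with probability at least $1-K\eta$, all $K$ pieces of length $T$ in $A_1$ are within $\delta$ of $\Gamma$. In that case $\|A_1-\Gamma\|\le\delta_1$, so $\sigma_r(A_1)\ge1-\delta_1$. The product $\sigma_1\cdots\sigma_{r+1}$ is submultiplicative and is at most $(1+\delta)^r\delta$ on each piece. Hence $\sigma_{r+1}(A_1)=O(\delta^K)$. Here $\sigma_{r+1}=0$ if the dimension is $r$.

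Fix such an $A_1$ and a unit vector $x$. Let $z=A_0x/|A_0x|$, and let $z_1$ be its projection on the first $r$ right singular vectors of $A_1$. By (b), $|z_1|\ge\theta$ with probability at least $\rho/(l+1)$. On this event,

$$
\frac{|(I-\Gamma)A_1z|}{|A_1z|}\le\frac{\delta_1|z_1|+O(\delta^K)}{(1-\delta_1)|z_1|}=o(1).
$$

Fix $\varepsilon\in(0,1/2)$, and let $\mathcal G$ be the set of unit vectors with $|(I-\Gamma)x|\le\varepsilon$. Consider the Markov chain $x\mapsto Ax/|Ax|$, for systems far enough along the sequence. From any state, it moves into $\mathcal G$ with probability at least $\rho/(2l+2)$. By (4), it leaves $\mathcal G$ with probability at most $K\eta$.

The chain is Feller on a compact space, so it has a stationary law $\nu$. Balancing the two flows gives $\nu(\mathcal G^c)=O(\eta/\rho)$.

Products of independent copies of $A$ have exponent $(KT+l/2)\gamma$. By stationarity, this is at least $\int\mathbb E\log|Ax|\,d\nu(x)$. If $x\in\mathcal G$ and $\|A-\Gamma\|\le\delta_1$, then $|Ax|\ge1-\varepsilon-\delta_1$. In all other cases we use (c). Therefore

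$$
(KT+l/2)\gamma\ge\log(1-\varepsilon-\delta_1)-O(\eta/\rho)\,h(KT+l).
$$

Take the lower limit and let $\varepsilon\to0$. $\square$

### B. Proof of Proposition 1

(i) The condition $\beta\in\mathcal C_\alpha$ says that $\|\Phi_k\|\to0$ almost surely, which follows from $\gamma<0$.

For the converse we use Bougerol and Picard (1992, Lemma 3.4): if $(A_k)$ is stationary and ergodic, $\mathbb E\log^+\|A_0\|<\infty$, and $\|A_0A_{-1}\cdots A_{-k}\|\to0$ almost surely, then the top exponent is negative. This applies because $\Phi_k'=W(0)\cdots W(k-1)$.

For small $\beta$ we use the second moment, as in Shi et al. (2016a). We have

$$
\mathbb EW(0)^2=I-2\alpha(1-\alpha)L_{\rm pst}+2\beta(1+\beta)L_{\rm neg},\qquad \mathbb E\|\Phi_k\|_F^2\le n\|\mathbb EW(0)^2\|^k.
$$

The definition of $s_\star$ and Jensen's inequality give

$$
\beta(1+\beta)<s_\star\alpha(1-\alpha)\ \Longrightarrow\ \gamma<0. \tag{5}
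$$

(ii) Fix the link sequence, and let $v_k$ be a top right singular vector of $\Phi_k$. Then $|\Phi_ky|\ge\|\Phi_k\||v_k'y|$. Apply the Borel–Cantelli lemma to Lebesgue measure on balls of $H$. It shows that almost every $y$ satisfies $|v_k'y|\ge k^{-2}$ for all large $k$. Fubini's theorem gives the claim.

(iii) On $H$, the determinant of $W_e$ is $1-2\alpha$ or $1+2\beta$. This gives (3).

The matrices preserve no finite union of nonzero proper subspaces. Indeed, they would permute the members of largest dimension. Each such member would then be invariant under a power of every positive $W_e$. This power equals $I-cb_eb_e'$ with $c\ne0$, so the member would be invariant under $W_e$ itself. This contradicts Lemma 1.

For i.i.d. invertible matrices with this property, $\inf_k|\Phi_ky|/\|\Phi_k\|>0$ almost surely for each $y\ne0$ (Bougerol and Lacroix 1985, Part A, Proposition III.3.2).

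Now let $\beta\in\mathcal D_\alpha$, so that $\|\Phi_k\|\to\infty$ almost surely. Draw $y$ independently from a stationary law of the chain $y\mapsto Wy/|Wy|$. Then $\log|\Phi_ky|$ has stationary increments and tends to infinity almost surely. Partial sums of a stationary sequence that tend to infinity grow at least linearly (Kesten 1975). Hence $\gamma>0$. $\square$

### C. Proof of Theorem 1

The case $\alpha=1/2$ follows from Theorem 3(i), which is proved independently in Appendix E. Fix $\alpha\ne1/2$ and $N$.

**Step 1. A scalar profile.** For $a\in(0,1)$, let

$$
Z_a=a\sum_{i\ge0}(1-a)^i\xi_i,
$$

where the $\xi_i$ are independent fair signs. Let $D_a$ be the difference of two independent copies of $Z_a$. Let $X_a$ be the product of two independent copies of $D_a$. Then $X_a$ is symmetric and $|X_a|\le4$. Define $F_a(s)=\mathbb E\log|1+sX_a|$.

**Lemma 3.** There are positive integers $m_0,\dots,m_N$, positive weights $w_0,\dots,w_N$ with sum one, and numbers $r_i,s_i$ with $r_1\ge1$, $s_i\ge4r_i$ and $r_{i+1}\ge2s_i$, such that $u=\sum_jw_jF_{\alpha/m_j}$ satisfies

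$$
\int_{r_i}^{2r_i}u(s)\,ds>0\quad\text{and}\quad u(s_i)<0,\qquad i=1,\dots,N.
$$

*Proof.* Put $v=\mathbb ED_a^2=2a/(2-a)\in[a,2a]$. Since $D_a$ is a weighted sum of independent signs, $\mathbb ED_a^4\le3v^2$. Thus $\mathbb EX_a^2=v^2$ and $\mathbb EX_a^4\le9v^4$. We need three facts.

First, symmetry and Jensen's inequality give

$$
F_a(s)=\tfrac14\mathbb E\log(1-s^2X_a^2)^2\le\tfrac14\log(1-s^2v^2),\qquad 0\le s\le\frac1{3v}. \tag{6}
$$

Second, for each $R>0$ there is $C_R$ such that $\int_0^R\big|\log|1-s^2x^2|\big|\,ds\le C_Rx^2$ for $|x|\le4$. For $|x|\le1/(2R)$ this follows from Taylor's formula, and for the remaining $x$ the integral is bounded. Hence

$$
\int_0^R|F_a(s)|\,ds\le2C_Ra^2. \tag{7}
$$

Third, $g(y)=\int_1^2\log|1+ty|\,dt$ is continuous and tends to infinity as $|y|\to\infty$. It is therefore bounded below, and Fatou's lemma gives

$$
\frac1R\int_R^{2R}F_a(s)\,ds=\mathbb Eg(RX_a)\to\infty\quad\text{as }R\to\infty. \tag{8}
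$$

We build $u$ by induction, starting from $u=F_\alpha$ and normalizing the weights at the end. Suppose the inequalities hold for all indices below $i$. By (8), we can choose an admissible $r_i$ with $\int_{r_i}^{2r_i}u>0$. Now add $a^{-1}F_a$ to $u$, where $a=\alpha/m_i$ and $m_i$ is large, and set $s_i=1/(3v)$.

By (7), the integrals with indices up to $i$ change by $O(a)$ and so stay positive. By (6), the values at $s_1,\dots,s_{i-1}$ do not increase. At $s_i$, the new value is at most $O(\log(1/a))+(4a)^{-1}\log(8/9)$, which is negative. $\square$

**Step 2. The network.** Fix the data of Lemma 3, and let $M$ be a large integer. The constants below do not depend on $M$ or $s$.

The nodes form two large blocks $\mathsf V_+,\mathsf V_-$ of size $M$ and, for $0\le j\le N$, two small blocks $\mathsf V_j,\widetilde{\mathsf V}_j$ of size $m_j$. Each block has one distinguished node, its *port*. There are three kinds of links:

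- Any two nodes in the same block are joined by a positive *inner* link.
- The port of each small block is joined to the ports of $\mathsf V_+$ and $\mathsf V_-$ by positive *bridges*.
- The ports of $\mathsf V_j$ and $\widetilde{\mathsf V}_j$ are joined by a negative link $f_j$.

Put $q=M^{-4}$ and $p=M^{-4.15}$. Let $\mu_+$ choose a uniform bridge with probability $q$, and a uniform inner link otherwise. Define

$$
\mu=(1-p)\mu_++p\sum_jw_j\delta_{f_j}.
$$

Then $n=2M+O(1)$, the positive graph has diameter at most four, and $\mu_+(e)\ge cq$ for every positive link.

Let $\psi$ equal $\pm1$ on $\mathsf V_\pm$ and zero elsewhere. Put $\phi=\psi/\sqrt{2M}$ and $\Pi=I-\phi\phi'$.

**Lemma 4.** Let $A$ be a product of $k$ independent factors with law $\mu_+$. The following hold as $M\to\infty$, uniformly for $M^{4.1}\le k\le M^{4.2}$.

(i) With $\delta=5M^{-0.3}$, we have $\mathbb P(\|A-\phi\phi'\|>\delta)\le e^{-cM^{0.1}}$.

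(ii) The variable $\psi'Ab_{f_j}$ converges in law to $D_{\alpha/m_j}$. It lies in $[-2,2]$ for every positive word $A$.

*Proof.* By Chernoff's bound, $A$ contains at most $2M^{0.2}$ bridges, except with probability $e^{-cM^{0.2}}$.

(i) Let $x\in H$ be orthogonal to $\phi$, and put $\mathcal E=\sum_{e\in\mathsf E_{\rm pst}}(b_e'x)^2$. The means of $x$ on the two large blocks have a common value $\bar x$. Since these blocks are cliques, $\sum_{i\in\mathsf V_+\cup\mathsf V_-}(x_i-\bar x)^2\le\mathcal E/M$. Each of the boundedly many other nodes is within distance two of the port of $\mathsf V_+$. Hence $|x|^2\le|x-\bar x\mathbf 1|^2\le C\mathcal E$.

By (1), it follows that $\mathbb E|\Pi W\Pi x|^2\le(1-cq)|x|^2$ for all $x\in H$. Let $B$ be obtained from $A$ by replacing every factor $W$ with $\Pi W\Pi$. Then $\mathbb E\|B\|_F^2\le ne^{-cM^{0.1}}$.

Both $W_e$ and $\phi\phi'+\Pi W_e\Pi$ are contractions. They coincide for inner links. For bridges they differ in norm by at most $2|b_e||\phi'b_e|=2M^{-1/2}$. With at most $2M^{0.2}$ bridges, telescoping gives $\|A-\phi\phi'-B\|\le4M^{-0.3}$. Markov's inequality for $\|B\|_F^2$ now proves (i).

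(ii) The entries of $A'\psi$ lie in $[-1,1]$, which gives the bound. Also $A'$ has the same law as $A$. It therefore suffices to run the positive dynamics from $\psi$ for $k$ steps and to study the ports of $\mathsf V_j$ and $\widetilde{\mathsf V}_j$.

Except with probability $O(M^{-0.8})$, every bridge is followed by at least $M^3$ inner steps before the next bridge and before time $k$. Let $P$ be the projection that averages each block. If $Px=0$, then $\sum_{e\text{ inner}}(b_e'x)^2\ge|x|^2$, and there are at most $2M^2$ inner links. By (1), a product $G$ of at least $M^3$ independent inner steps satisfies $\mathbb E\|G-P\|_F^2\le ne^{-cM}$.

With probability tending to one, each run of inner steps after a bridge is thus within $M^{-2}$ of $P$. Replacing all these runs by $P$ changes the final vector by $O(M^{0.2}M^{-2}|\psi|)=o(1)$. The inner steps before the first bridge fix $\psi$.

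In the modified dynamics, each block carries a single value in $[-1,1]$. A bridge moves the value of a large block by at most $2/M$, so these values stay within $O(M^{-0.8})$ of $\pm1$. A bridge at $\mathsf V_j$ or $\widetilde{\mathsf V}_j$ replaces the value $z$ of that block by

$$
(1-a)z+a\xi+O(M^{-0.8}),\qquad a=\alpha/m_j,
$$

where $\xi$ is the sign of the large block involved.

These signs are fair and independent, and they are independent of which small blocks are visited. The number of visits to each small block tends to infinity in probability. The two values therefore converge jointly in law to independent copies of $Z_a$. $\square$

For all real $s$, including negative values, define

$$
u_M(s)=\gamma(\alpha,2Ms)/p.
$$

**Step 3. An upper bound.** We claim that

$$
\limsup_{M\to\infty}u_M(s)\le u(s),\qquad u_M(s)\le C\log(2+|s|). \tag{9}
$$

The runs of positive links between successive negative links have independent geometric lengths with mean $(1-p)/p$. Cut each run in the middle. The product between two successive cuts is $Y=AW_f\widetilde A$, where $A$, $f$ and $\widetilde A$ are independent and $\mathbb P(f=f_j)=w_j$.

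The successive products $Y$ form a stationary, one-dependent sequence, and their mean length is $1/p$. Submultiplicativity and the ergodic theorem give $u_M(s)\le\mathbb E\log\|Y\|$.

Call $A$ *regular* if its length lies in $[3M^{4.1},M^{4.2}]$ and, when it is split in the middle as $A=A_2A_1$, both halves are within $\delta$ of $\phi\phi'$. Use the same definition for $\widetilde A$. By Lemma 4(i) and the geometric law, both are regular except with probability $O(M^{-0.05})$.

Write $b=b_f$, and note that $\phi'b=0$. If $A$ is regular, then $\|A-\phi\phi'\|\le2\delta$ and

$$
|\Pi Ab|\le\|\Pi A_2\|\,|A_1b|\le\sqrt2\,\delta^2.
$$

Hence $\sqrt{2M}\,Ab=D\phi+O(M^{-0.1})$, where $D=\psi'Ab$. The same holds for $\widetilde A'b$, with $\widetilde D=\psi'\widetilde A'b$. When both products are regular,

$$
Y=A\widetilde A+2Ms\,(Ab)(\widetilde A'b)'=(1+sD\widetilde D)\phi\phi'+O\big((1+|s|)M^{-0.1}\big).
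$$

In every case $\|Y\|\le1+4M|s|$. The irregular event thus contributes at most $O(M^{-0.05})\log(1+4M|s|)$ to the expectation. Since $|D\widetilde D|\le4$, the second bound in (9) follows.

Given $f=f_j$, Lemma 4(ii) shows that $D\widetilde D$ converges in law to $X_{\alpha/m_j}$. For every $\varepsilon>0$, we obtain

$$
\limsup_Mu_M(s)\le\sum_jw_j\,\mathbb E\log\big(|1+sX_{\alpha/m_j}|+\varepsilon\big).
$$

Letting $\varepsilon\downarrow0$ proves (9).

**Step 4. A lower bound at $s=0$.** At $\beta=0$, negative links act as the identity. Hence $\gamma(\alpha,0)=(1-p)\gamma_+$, where $\gamma_+$ is the exponent under $\mu_+$.

Apply Lemma 2 to $\mu_+$, with $\lambda=1$, $\Gamma=\phi\phi'$, $T=\lceil1/p\rceil$, $l=6$ and $K=11$.

- Condition (a) holds with $\delta=5M^{-0.3}$ and $\eta=e^{-cM^{0.1}}$, by Lemma 4(i).
- Condition (b) holds with $\theta=cM^{-3}$ and $\rho=cM^{-24}$, by Lemma 1 and because positive words are contractions.
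- Condition (c) holds with $h=-\log|1-2\alpha|$.

The three limit conditions are satisfied, so

$$
\liminf_{M\to\infty}u_M(0)\ge0. \tag{10}
$$

**Step 5. Positive values.** Let $\omega$ be the law of $1/(4\cos\vartheta)$, with $\vartheta$ uniform on $(0,\pi)$. It has a positive density on $|s|>1/4$, and it integrates $\log(2+|s|)$.

Write $z\in\mathbb C$ as $z=-2(t+t^{-1})$ with $|t|\ge1$. Then

$$
4\cos\vartheta+z=-2t^{-1}(t-e^{i\vartheta})(t-e^{-i\vartheta}).
$$

Jensen's formula, applied to $z$ and to $0$, gives

$$
\int\log|1+sz|\,d\omega(s)=\log|t|\ge0. \tag{11}
$$

Equality holds for $z\in[-4,4]$. By Fubini's theorem, $u$ is $\omega$-integrable and $\int u\,d\omega=0$.

By factorization, (11) also gives $\int\log|Q|\,d\omega\ge\log|Q(0)|$ for every polynomial $Q$ with $Q(0)\ne0$. Apply this to $Q(s)=v_1'\Phi_kv_2$ at $\beta=2Ms$, where the unit vectors $v_1,v_2$ attain the norm of $\Phi_k$ at $\beta=0$. Take expectations and divide by $k$. The reverse Fatou lemma, with upper bound $\log(1+4M|s|)$, yields

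$$
\int u_M\,d\omega\ge u_M(0). \tag{12}
$$

Fix $i$, and let $E=\{s\in[r_i,2r_i]:u(s)>0\}$. By Lemma 3, $\int_Eu\,d\omega>0$. Suppose that $u_M\le0$ on $E$ for infinitely many $M$. Along those $M$, equations (9), (10), (12) and the reverse Fatou lemma give

$$
0\le\limsup_M\int_{E^c}u_M\,d\omega\le\int_{E^c}u\,d\omega=-\int_Eu\,d\omega<0,
$$

which is impossible.

For all large $M$, each interval $[r_i,2r_i]$ therefore contains a point $\hat s_i$ with $u_M(\hat s_i)>0$. By (9), we also have $u_M(s_i)<0$. The numbers $\beta_{2i-1}=2M\hat s_i$ and $\beta_{2i}=2Ms_i$ give $N$ re-entries. Finally, $\underline\beta\le\beta_1$ and $\overline\beta\ge\beta_{2N}$. $\square$

### D. Proof of Theorem 2

Let $\alpha=1/2$. We show that a minor of $\Phi_k$ is a polynomial in $\beta$ whose expected degree grows linearly and whose leading coefficient is not too small.

**Step 1. A word of minimal rank.** Let $r$ be the least rank on $H$ of a positive word. By assumption, $r\ge1$. Fix a negative link $f$ and a positive word $S$ of rank $r$. By Lemma 1, after multiplying $S$ on the left by a positive word, we may assume that $S'b_f\ne0$. The rank is still $r$, by minimality.

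Let $\mathcal K=S'H$, and let $P$ be the orthogonal projection on $\mathcal K$. For an operator $B$ on $H$, write $[B]=\det(PB|_{\mathcal K})$. If $B$ is a positive word, then $S'SBS'S$ has rank at least $r$, so $[B]\ne0$. At $\beta=0$ every word reduces to a positive word. Hence $[\Phi_k]$ is a nonzero polynomial in $\beta$.

**Step 2. The degree.** Consider the word

$$
Z=S'W_fS=S'S+\beta(S'b_f)(S'b_f)'.
$$

Since $S'S$ is positive definite on $\mathcal K$, the polynomial $[Z]$ has degree exactly one. Since $Z=PZP$, we have $[B_1ZB_2]=[B_1][Z][B_2]$ for all $B_1,B_2$.

Let $l$ be the length of $Z$. Divide time into slots of length $l$, and let $\rho>0$ be the probability that a slot spells $Z$. If $N_k$ of the slots before time $k$ spell $Z$, then $[Z]^{N_k}$ divides $[\Phi_k]$. Thus

$$
\mathbb E\deg[\Phi_k]\ge\rho\lfloor k/l\rfloor.
$$

**Step 3. The leading coefficient.** The space $\mathcal K$ has a basis of integer vectors; let these be the columns of $V$. As a matrix on $\mathbb R^n$, $2^k\Phi_k$ has entries in $\mathbb Z[\beta]$. Moreover,

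$$
[\Phi_k]=\det(V'\Phi_kV)/\det(V'V).
$$

The leading coefficient of $[\Phi_k]$ therefore has modulus at least $2^{-kr}/\det(V'V)$.

**Step 4. Averaging over $\beta$.** Let $E\subset[0,\infty)$ be bounded and measurable, with measure $m\ge2e$. For every $z\in\mathbb C$,

$$
\frac1m\int_E\log|\beta-z|\,d\beta\ge\frac1m\int_{-m/2}^{m/2}\log|y|\,dy=\log\frac m{2e}\ge0.
$$

Apply this to each root of $[\Phi_k]$, and use $|[\Phi_k]|\le\|\Phi_k\|^r$. Taking expectations gives

$$
\frac1m\int_E\frac1k\mathbb E\log\|\Phi_k\|\,d\beta\ge\frac{\rho\lfloor k/l\rfloor}{kr}\log\frac m{2e}-\log2-O(1/k).
$$

The integrands are at most $\log(1+2\beta)$. By the reverse Fatou lemma,

$$
\frac1m\int_E\gamma(1/2,\beta)\,d\beta\ge\frac\rho{lr}\log\frac m{2e}-\log2.
$$

If $\gamma\le t$ on $E$, then $m\le2e\,(2e^t)^{lr/\rho}$. This bounds the measure of $\{\gamma\le t\}$. The last assertion follows from Proposition 1(ii). $\square$

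### E. Proof of Theorem 3

Label the nodes by $\mathbb Z/12\mathbb Z$ so that the negative link is $f=\{2,8\}$. All links between nodes at cyclic distance at most four are then positive.

(i) Let $\alpha=1/2$. Positive words have dyadic rational entries on $\mathbb R^{12}$, so none equals $\mathbf 1\mathbf 1'/12$. This is the obstruction of Shi et al. (2016b). By Theorem 2, $\gamma>0$ outside a set of finite measure.

Four consecutive nodes are averaged exactly by the links $\{i,i+1\}$, $\{i+2,i+3\}$, $\{i,i+2\}$, $\{i+1,i+3\}$. Let $Q_t$ be the positive word that averages each of the three blocks

$$
\{t+4h,\dots,t+4h+3\},\qquad h\in\mathbb Z/3\mathbb Z.
$$

If a vector is constant on these blocks with values $z_h$, then $Q_{t+1}$ produces the values $(3z_h+z_{h+1})/4$ on the shifted blocks.

Identify the image of $Q_0$ in $H$ with the plane $z_0+z_1+z_2=0$. The word $R=Q_{12}\cdots Q_1$ preserves this plane. It acts there as $((3I+\Sigma)/4)^{12}$, where the cyclic shift $\Sigma$ is a rotation by $2\pi/3$.

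The map $3I+\Sigma$ is $\sqrt7$ times a rotation by an angle $\vartheta$ with $2\cos2\vartheta=11/7$. This number is not an algebraic integer, so $\vartheta/\pi$ is irrational. Let $v$ have block values $(1,1,-2)$. The lines spanned by $R^mv$, $m\ge0$, are then dense among the lines through the origin of the plane.

Let $S$ be $Q_0$ followed by the links $\{i,i+4\}$, $i=0,1,2,3$. On $H$, this word is the orthogonal projection onto the span of $v$. If $R^mv$ has block values $(z_0,z_1,z_2)$, then

$$
v'W_fR^mv=-12z_2+3\beta(z_0-z_2).
$$

Whenever $z_0\ne z_2$, the word $SW_fR^mS$ therefore vanishes on $H$ at

$$
\beta=\frac{4z_2}{z_0-z_2}.
$$

This ratio is a projective coordinate of the line through $z$, so these values are dense in $\mathbb R$. At each of them the vanishing word is selected eventually, almost surely. Agreement is then reached in finite time, and $\gamma=-\infty$.

The set $\mathcal C_{1/2}=\{\gamma<0\}$ is thus dense, and it is open by upper semicontinuity. Both $\{\gamma>0\}$ and $\{\gamma<0\}$ are unbounded, which gives $N$ re-entries for every $N$.

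(ii) Take $\beta_1,\dots,\beta_{2N}$ from part (i). The function

$$
g(\alpha)=\sum_{j=1}^N\gamma(\alpha,\beta_{2j-1})
$$

is subharmonic on $\mathbb C$ and finite at $1/2$.

A connected set with more than one point is non-thin at every point of its closure (Ransford 1995, Theorem 3.8.3). For the interval $(0,1/2)$, this means that $\limsup_{\alpha\uparrow1/2}g(\alpha)=g(1/2)$. Choose $\alpha_m\uparrow1/2$ with $g(\alpha_m)\to g(1/2)$.

Each summand is upper semicontinuous, so each must converge to its value at $1/2$. Hence $\gamma(\alpha_m,\beta_{2j-1})>0$ for large $m$. Upper semicontinuity also gives $\gamma(\alpha_m,\beta_{2j})<0$ for large $m$. $\square$

### F. Proof of Theorem 4

The lower bound follows from (5), and the middle inequality holds because $\mathcal C_\alpha$ and $\mathcal D_\alpha$ are disjoint.

Suppose that the upper bound fails. Then there is a sequence $\alpha\to0$, with $\beta=s\alpha$ and $s>s_\star+\alpha^{1/3}$, along which $\gamma\le0$. By (3), $s$ is bounded.

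Let $t_1\ge\dots\ge t_{n-1}$ be the eigenvalues of $sL_{\rm neg}-L_{\rm pst}$ on $H$. Testing on a minimizer in the definition of $s_\star$ gives $t_1\ge c\alpha^{1/3}$. The matrix $\overline W=\mathbb EW(0)$ is positive definite, with norm $\lambda=1+\alpha t_1$.

Pass to a subsequence along which the limits

$$
\kappa_i=\lim\frac{\log(t_1-t_i)}{\log\alpha}\in[0,\infty]
$$

exist, the ratio being $\infty$ when $t_i=t_1$. Choose $\kappa\in(1/3,2/5)$ different from every $\kappa_i$, and put $T=\lceil\alpha^{-1-\kappa}\rceil$. Let $\Gamma$ project on the eigenvectors with $\kappa_i>\kappa$. Its rank is constant and positive.

The eigenvalues of $(\overline W/\lambda)^k$ are $(1-\alpha(t_1-t_i)/\lambda)^k$. For $T\le k\le2T$, the quantity $k\alpha(t_1-t_i)$ is at most a positive power of $\alpha$ if $\kappa_i>\kappa$. It is at least a negative power of $\alpha$ if $\kappa_i<\kappa$. So there is $c_0\in(0,1/20]$ such that, eventually,

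$$
\|(\overline W/\lambda)^k-\Gamma\|\le\alpha^{c_0},\qquad T\le k\le2T.
$$

Next, write

$$
\Phi_k-\overline W^k=\sum_{j=0}^{k-1}\overline W^{\,k-1-j}\big(W(j)-\overline W\big)\Phi_j.
$$

The summands are martingale differences. Also $\|W(j)-\overline W\|=O(\alpha)$, and hence $\|\mathbb EW(j)^2\|\le\lambda^2(1+C\alpha^2)$. Since $\alpha^2T\to0$, we obtain

$$
\mathbb E\|\lambda^{-k}(\Phi_k-\overline W^k)\|_F^2=O(\alpha^2T)=O(\alpha^{1-\kappa}),\qquad k\le2T.
$$

We now check the conditions of Lemma 2.

- By Chebyshev's inequality, (a) holds with $\delta=2\alpha^{c_0}$ and $\eta=O(\alpha^{1-\kappa-2c_0})$.
- By Lemma 1, (b) holds with $l=\operatorname{diam}(\mathsf G_{\rm pst})+2$, $\theta=c\alpha^l$ and a constant $\rho$.
- Condition (c) holds with $h=\log(\lambda/(1-2\alpha))=O(\alpha)$.

Take $K>l/c_0$. Then $\delta^K/\theta\to0$, and $(1+hT)\eta/\rho=O(\alpha^{1-2\kappa-2c_0})\to0$. Lemma 2 gives

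$$
\gamma\ge\log\lambda-o(\alpha^{1+\kappa})\ge c\alpha^{4/3}-o(\alpha^{4/3})>0
$$

for small $\alpha$, a contradiction. $\square$

### G. Proof of Proposition 2

Let $\{1,n\}$ be the negative link, and use the coordinates $g_i=x_{i+1}-x_i$, $1\le i<n$, on $H$. The link $\{i,i+1\}$ multiplies $g_i$ by $1-2\alpha$, and adds $\alpha$ times the old value of $g_i$ to each neighbouring coordinate. The negative link adds $\beta\sum_ig_i$ to $g_1$ and to $g_{n-1}$.

For $\alpha\le1/2$, all these matrices have entries that are polynomials in $\beta$ with nonnegative coefficients. Their column sums are at least $1-\alpha$. The sum of the entries of $\Phi_k$ is thus a polynomial with nonnegative coefficients, and it is at least $(1-\alpha)^k$.

The logarithm of such a polynomial is convex and nondecreasing in $\log\beta$; this is the classical argument of Kingman (1961). Hence $t\mapsto\gamma(\alpha,e^t)$ is finite, convex and nondecreasing.

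This function takes negative values by (5). It takes positive values by (3) if $\alpha<1/2$. If $\alpha=1/2$, it takes positive values by Theorem 2, because no word vanishes. It therefore has exactly one zero, where it changes sign. Proposition 1 completes the proof. $\square$
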